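# Logarithmic Loss against State-Wise Irrational Agents: The Value of Memory in Principal-Agent MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much memory is worth to a principal who subsidizes an $\epsilon$-incentive-compatible agent in a Markov Decision Process (MDP). Hu and Tao showed that it is worth nothing when the tolerance $\epsilon$ applies to the whole episode. They also found serious obstacles to solving two state-wise versions of their model. We analyze both versions as the horizon $H$ grows, for every mixing MDP in which the agent's interests conflict with social welfare. Loss is measured against the payoff obtainable from a perfectly rational agent.

Markovian subsidies lose $\Theta(\sqrt H)$ against the value-consistent agent and $\Theta(H)$ against the greedy agent. With memory, the optimal loss against the value-consistent agent is $\epsilon\ln H+O(1)$, so the leading term does not depend on the MDP. Against the greedy agent there is a sharp threshold $\epsilon^*>0$. Below it the loss is $\Theta(\log H)$. At it the loss lies between $\Omega(\sqrt H)$ and $\tilde O(H^{2/3})$, and the exponent $2/3$ is attained. Above it the loss is linear, and we express the exact rate as a one-dimensional maximization over values of mean-payoff games.

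## 1 Introduction

A principal who cannot rely on an agent to optimize exactly must overpay: the desired action has to be better than the alternatives by a margin. In a long relationship, such as a multi-year subsidy program, it matters whether this margin must be paid at every step or can be paid once and reused.

We study this issue in the subsidy model of Hu & Tao (2026). The principal commits to non-negative payments on the actions of an MDP. The agent responds with the $\epsilon$-incentive-compatible ($\epsilon$-IC) policy that is worst for her. There are three kinds of agent:

- A *global* agent forgoes at most $\epsilon$ in expectation over the episode.
- A *value-consistent* agent forgoes at most $\epsilon$ from every history onward.
- A *greedy* agent forgoes at most $\epsilon$ in each decision.

Hu and Tao solve the global model and show that Markovian subsidies are optimal in it. For the value-consistent agent, they give an instance where memory raises the principal's payoff from $0.605$ to $0.615$. For the greedy agent, they prove that the design problem is NP-hard.

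A one-state example shows that much more is at stake. At each of $H$ steps the agent either *works*, which gives the principal $2$ and the agent $-1$, or *shirks*, which gives both $0$. Against a rational agent the principal earns $H$. Against a greedy agent with $\epsilon=1$, the best Markovian scheme earns nothing. Suppose instead that she credits wages to an account, deducts large fines for shirking, and pays out the balance at the end. We will see that she can then earn $H-o(H)$.

This leads to our question:

> *Over a long horizon, how much does state-wise irrationality cost a principal who remembers the past?*

**Our Contributions** The table gives the optimal loss for a fixed instance and a fixed $\epsilon>0$.

| Agent | Markovian schemes | All schemes |
|---|---|---|
| Global (follows from Hu & Tao) | $\Theta(\sqrt H)$ | $\Theta(\sqrt H)$ |
| Value-consistent | $\Theta(\sqrt H)$ | $\epsilon\ln H+O(1)$ |
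| Greedy, $\epsilon<\epsilon^*$ | $\Theta(H)$ | $\Theta(\log H)$ |
| Greedy, $\epsilon=\epsilon^*$ | $\Theta(H)$ | $\Omega(\sqrt H)$ and $\tilde O(H^{2/3})$ |
| Greedy, $\epsilon>\epsilon^*$ | $\Theta(H)$ | $\lambda(\epsilon)H+\tilde O(H^{2/3})$ |

We first treat *Markovian schemes* as a baseline (Proposition 3.1).

Next, we consider the *value-consistent agent*. Theorem 4.1 gives an explicit scheme and a lower bound, both valid in every finite-horizon MDP. Under our assumptions they match up to an additive constant.

Finally, we consider the *greedy agent*. Theorem 5.1 derives $\lambda(\epsilon)$ and $\epsilon^*$ from a game in which the principal either pays a fee to choose the action or lets an adversary choose it. Below the threshold, an agent who may waste $\epsilon H$ in total costs the principal far less than a global agent who may waste only $\epsilon$.

**Related work** Commitment against approximate best responses has been studied in Stackelberg games (Gan et al., 2023) and in contract design (Bacchiocchi et al., 2025). Lin & Chen (2024) establish a square-root loss against randomized approximate responses. For the two state-wise models, the best earlier guarantees we know come from treating the agent as global with tolerance $\epsilon$ or $\epsilon H$. These guarantees are $O(\sqrt H)$ and $O(H)$, respectively. Value-consistency is the one-player form of the contemporaneous perfect $\epsilon$-equilibrium of Mailath et al. (2005).

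Two other lines of work supply ideas that we use.

*Deferred compensation.* Treating withheld pay as a bond goes back to Becker & Stigler (1974) and Lazear (1979). Tracking promised utility is due to Spear & Srivastava (1987), and Radner (1985) and Chassang (2013) use long relationships to reduce agency losses. In hidden-action MDPs, Bollini et al. (2024) show that memory helps against a rational agent. They also convert history-wise $\epsilon$-IC policies into exactly IC ones at a cost of $(H+1)\sqrt\epsilon$. The difficulty in our setting is that the agent may deliberately destroy the bond.

*Ruin and approachability.* An increasing process with bounded conditional remaining growth has exponential tails (see Garsia, 1973), which explains the logarithm in Section 4. Section 5 combines Lundberg's exponential potential (see Asmussen & Albrecher, 2010) with Blackwell's (1956) idea of playing a scalarized game whose direction depends on the past. Shimkin & Shwartz (1993) extended that idea to Markovian systems.

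## 2 Problem Formulation

**The Principal-Agent MDP Model** An instance consists of finite sets $\mathcal S$ and $\mathcal A$, a kernel $P(s'|s,a)$, rewards $r_P,r_A:\mathcal S\times\mathcal A\to\mathbb R$, and an initial state $\hat s$. Social welfare is $r_{sw}=r_P+r_A$. Play lasts for steps $h=0,\dots,H-1$, and $\tau_h=(s_0,a_0,\dots,s_h)$ denotes the history.

**Subsidy Scheme and Action Policy** A scheme transfers $\Delta r(\tau_h,a)\ge0$ from the principal to the agent. It is *Markovian* if it depends on $\tau_h$ only through $(s_h,h)$. A policy $\pi$ maps histories to distributions over actions.

**Value Functions** Let $\overline V_A^{\Delta r},\overline Q_A^{\Delta r}$ be the agent's optimal values under $\Delta r$, and let $\overline V_A^0,\overline Q_A^0$ be those without subsidies. Let $V^*_{sw},Q^*_{sw}$ be the optimal welfare values. We use four non-negative quantities:

$$
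\begin{aligned}
\text{cost}\quad c_h&=\overline V_A^0(s_h,h)-\overline Q_A^0(s_h,a_h,h),&
\text{damage}\quad d_h&=V^*_{sw}(s_h,h)-Q^*_{sw}(s_h,a_h,h),\\
\text{fine}\quad g_h&=\overline V_A^{\Delta r}(\tau_h)-\overline Q_A^{\Delta r}(\tau_h,a_h),&
\text{bond}\quad b_h&=\overline V_A^{\Delta r}(\tau_h)-\overline V_A^0(s_h,h).
\end{aligned}
$$

A fine is forgone value; the agent never pays the principal. At each history some action has zero fine, and to *comply* is to play such an action. Let $D$ be the largest possible one-step damage. Fix a deterministic Markovian policy $\pi_A$ with $c_h\equiv0$.

**Agent Models** By telescoping, the value that $\pi$ forgoes from $\tau_h$ onward is $R_h=\mathbb E^\pi[\sum_{t\ge h}g_t\mid\tau_h]$. The three models of Hu and Tao, stated for histories, are as follows.

**Definition 2.1.** *A policy is* globally $\epsilon$-IC *if $R_0\le\epsilon$. It is* value-consistent *if $R_h\le\epsilon$ at every history. It is* greedy *if $\mathbb E^\pi[g_h\mid\tau_h]\le\epsilon$ at every history.*

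Every value-consistent policy is both globally $\epsilon$-IC and greedy.

**Optimization Objective** Against a rational agent, the principal's optimal payoff is $\mathrm{OPT}_0=V^*_{sw}(\hat s,0)-\overline V_A^0(\hat s,0)$ (Hu & Tao, Theorem 3.1). Let $\mathrm{loss}(\Delta r,\pi)$ be $\mathrm{OPT}_0$ minus her expected reward net of subsidies. We study

$$L(H)=\inf_{\Delta r}\ \sup_{\pi}\ \mathrm{loss}(\Delta r,\pi).$$

Superscripts $\mathrm{glob}$, $\mathrm{vc}$ and $\mathrm{gr}$ specify the class of policies. A subscript $M$ restricts the principal to Markovian schemes.

**Lemma 2.1** (Accounting). *(a) For every scheme and policy,*

$$\mathbb E[b_{h+1}\mid\tau_h,a_h]\le b_h+c_h-g_h,\tag{2.1}$$

$$\mathrm{loss}(\Delta r,\pi)=b_0+\mathbb E\sum_h(d_h-g_h).\tag{2.2}$$

*In each model, the worst-case loss of a scheme is at least $b_0$.*

*(b) Take any rule $g(\tau,a)\ge0$ with $\min_a g(\tau,a)=0$ and any opening balance $B_0$. Put $B_{h+1}=B_h+c_h-g(\tau_h,a_h)$, and suppose $B_H\ge0$ on every trajectory. Then the* account scheme*, which pays $B_H$ with the last action and nothing earlier, has fines $g$ and $b_0=B_0$.*

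*Proof.* (a) The definitions give $g_h=b_h+c_h-\Delta r(\tau_h,a_h)-\mathbb E[b_{h+1}\mid\tau_h,a_h]$, which implies (2.1). Expected welfare is $V^*_{sw}(\hat s,0)-\mathbb E\sum d_h$, and the agent receives $\overline V_A^0(\hat s,0)+b_0-\mathbb E\sum g_h$. Subtracting gives (2.2). Always complying is allowed in each model and yields a loss of at least $b_0$.

(b) Backward induction gives $\overline Q_A^{\Delta r}(\tau_h,a)=\overline V_A^0(s_h,h)+B_h-g(\tau_h,a)$ for all $h<H$. □

**Long Horizons** Unless stated otherwise, we make two assumptions.

*Mixing.* There are $k\ge1$ and $\eta>0$ such that, from any state and under any policy, each state is occupied $k$ steps later with probability at least $\eta$.

*Conflict.* Let $\rho(u)$ be the optimal long-run average of a reward $u$, and write $\rho_{sw}=\rho(r_{sw})$ and $\rho_A=\rho(r_A)$. We assume

$$\chi\triangleq\rho_{sw}+\rho_A-\rho(r_{sw}+r_A)>0.$$

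Mixing holds for every positive kernel, including all one-state instances. Conflict says that no policy is long-run optimal for both the agent and society.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the instance and $\epsilon$. The following standard estimates are proved in Appendix A.1.

**Lemma 2.2.** *Costs and damages are $O(1)$. For every policy and every window of $n$ consecutive steps, conditionally on the history at its start,*

$$\mathbb E\sum c_t=n\rho_A-\mathbb E\sum r_A+O(1),\qquad \mathbb E\sum d_t=n\rho_{sw}-\mathbb E\sum r_{sw}+O(1),\tag{2.3}$$

$$\mathbb E\sum(c_t+d_t)\ge\chi n-O(1).\tag{2.4}$$

## 3 Warm-up: Markovian Subsidy Schemes

**Proposition 3.1.** *$L^{\mathrm{glob}}(H)$, $L^{\mathrm{glob}}_M(H)$ and $L^{\mathrm{vc}}_M(H)$ are $\Theta(\sqrt H)$, and $L^{\mathrm{gr}}_M(H)=\Theta(H)$.*

*Proof Sketch.* A Markovian scheme cannot stop fining an agent who has already been fined many times. Its initial bond must therefore cover, up to a factor $\eta$, the fines against $\pi_A$ at all states and times together. A value-consistent agent can then follow $\pi_A$ with probability of order $\epsilon/b_0$ at each step. The resulting loss has order at least $b_0+\epsilon H/b_0$. A greedy agent can follow $\pi_A$ wherever the fine is at most $\epsilon$, and preventing this requires $b_0=\Omega(H)$. The full proof is in Appendix A.2. □

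## 4 The Value-Consistent Agent

**Theorem 4.1.** *In every finite-horizon MDP, possibly time-inhomogeneous and without mixing or conflict,*

$$\epsilon\,\mathbb E^{\pi_A}\ln\Big(1+\frac1\epsilon\sum_hd_h\Big)-\epsilon\ \le\ L^{\mathrm{vc}}(H)\ \le\ \epsilon\ln H+2\sqrt{3D\epsilon}+4\epsilon.$$

*Under the assumptions of Section 2, $L^{\mathrm{vc}}(H)=\epsilon\ln H+O(1)$.*

### 4.1 Subsidy Scheme

The optimal scheme of Hu and Tao for a global agent fines damage at a constant rate. We let the rate fall as damage accumulates, so that total fines are logarithmic on every trajectory.

*Proof of the upper bound.* If $D=0$, paying nothing suffices by (2.2). Otherwise let $\kappa_0=\sqrt{3D/\epsilon}$ and define

$$z_h=1+\frac1D\sum_{t<h}d_t,\qquad \kappa_h=\kappa_0\min\{z_h^2,H\},\qquad g_h=\frac{d_h+\epsilon(\kappa_{h+1}-\kappa_h)}{\kappa_h}.\tag{4.1}$$

The fine $g_h$ is non-negative, is determined by $(\tau_h,a_h)$, and vanishes when $d_h=0$.

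We first bound the total fine on an arbitrary trajectory. Put $\delta_h=d_h/D\in[0,1]$. Since $z_{h+1}\le2z_h$,

$$\sum_h\frac{\delta_h}{z_h^2}\le2\sum_h\Big(\frac1{z_h}-\frac1{z_{h+1}}\Big)\le2.$$

Hence

$$\sum_h\frac{d_h}{\kappa_h}\le\frac D{\kappa_0}\sum_h\delta_h\Big(\frac1{z_h^2}+\frac1H\Big)\le\frac{3D}{\kappa_0}.$$

Write $\kappa_{h+1}/\kappa_h=(1+u_h)^2$, where $0\le u_h\le\delta_h/z_h$. Using $\ln(1+u)\ge u-u^2/2$,

$$\sum_h\frac{\kappa_{h+1}-\kappa_h}{\kappa_h}=\sum_h(2u_h+u_h^2)\le\ln\frac{\kappa_H}{\kappa_0}+2\sum_hu_h^2\le\ln H+4.$$

So Lemma 2.1(b) applies with $B_0=3D/\kappa_0+\epsilon\ln H+4\epsilon$.

Now take any value-consistent policy. Since $R_{h+1}\le\epsilon$ and $\kappa_{h+1}\ge\kappa_h$,

$$\kappa_hR_h=\mathbb E\big[d_h+\epsilon(\kappa_{h+1}-\kappa_h)+\kappa_hR_{h+1}\mid\tau_h\big]\ge\mathbb E\big[d_h+\kappa_{h+1}R_{h+1}\mid\tau_h\big].$$

Summing over $h$ gives $\mathbb E\sum d_h\le\kappa_0R_0\le\kappa_0\epsilon$. By (2.2), the loss is at most $B_0+\kappa_0\epsilon$, which is the stated bound. □

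### 4.2 Action Policy

*Proof of the lower bound.* Fix any scheme. As long as all past actions agree with $\pi_A$, let the agent play the action of $\pi_A$ with probability $\epsilon/(\epsilon+g)$, where $g$ is that action's fine. With the remaining probability it complies. After its first disagreement with $\pi_A$, it always complies.

Backward induction gives $R_h\le\frac{\epsilon}{\epsilon+g}(g+\epsilon)=\epsilon$ before a disagreement, and $R_h=0$ afterwards. The policy is therefore value-consistent.

Along a trajectory of $\pi_A$, put $X=\sum d_h$ and $F=\sum g_h$. Since $\epsilon/(\epsilon+g)\ge e^{-g/\epsilon}$, the agent's expected damage is at least $\mathbb E^{\pi_A}[Xe^{-F/\epsilon}]$. Pointwise,

$$Xe^{-F/\epsilon}\ge\epsilon\big(e^{\ln(1+X/\epsilon)-F/\epsilon}-1\big)\ge\epsilon\ln(1+X/\epsilon)-F.$$

By (2.1), $\mathbb E^{\pi_A}F\le b_0$. The agent's own expected fines are at most $\epsilon$, so (2.2) gives

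$$\mathrm{loss}\ge b_0+\big(\epsilon\,\mathbb E^{\pi_A}\ln(1+X/\epsilon)-b_0\big)-\epsilon.$$

Under the assumptions of Section 2, $\mathbb E^{\pi_A}X\ge\chi H-O(1)$ by (2.4), and $\mathrm{Var}\,X=O(H)$ by Appendix A.1. Chebyshev's inequality gives $\Pr[X<\chi H/2]=O(1/H)$. Hence $\mathbb E^{\pi_A}\ln(1+X/\epsilon)\ge\ln H-O(1)$. □

## 5 The Greedy Agent

A greedy agent can burn $\epsilon$ of its bond at each step, while deferred wages replenish the bond. The principal can slow the burning by imposing no fines in some states, but she then loses control there. The following game captures this trade-off.

For $x\in[0,1]$, let $r_x=(1-x)r_P-xr_A=(1-x)r_{sw}-r_A$. In the *control game*, the principal collects $r_x$. At each step she either pays $x\epsilon$ and chooses the action, or pays nothing and lets an adversary choose. The Bellman operator is

$$(T_xv)(s)=\max\Big\{\max_aq_v(s,a)-x\epsilon,\ \min_aq_v(s,a)\Big\},\qquad q_v(s,a)=r_x(s,a)+\sum_{s'}P(s'|s,a)v(s').$$

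By Appendix A.1, there are a unique number $\gamma_\epsilon(x)$ and a vector $v$ such that $T_xv=v+\gamma_\epsilon(x)$. Moreover, $\max v-\min v$ is bounded uniformly in $x$ and $\epsilon$. Define

$$\varphi_\epsilon(x)=(1-x)\rho_{sw}-\rho_A-\gamma_\epsilon(x),\qquad\lambda(\epsilon)=\max_{x\in[0,1]}\varphi_\epsilon(x).\tag{5.1}$$

**Theorem 5.1.** *There is an $\epsilon^*\in[\chi,\infty)$ such that $\lambda(\epsilon)$ has the sign of $\epsilon-\epsilon^*$. Moreover:*

1. *If $\epsilon<\epsilon^*$, then $L^{\mathrm{gr}}(H)=\Theta(\log H)$.*
2. *If $\epsilon=\epsilon^*$, then $\Omega(\sqrt H)\le L^{\mathrm{gr}}(H)\le O(H^{2/3}\log^{1/3}H)$.*
3. *If $\epsilon>\epsilon^*$, then $\lambda(\epsilon)H-O(1)\le L^{\mathrm{gr}}(H)\le\lambda(\epsilon)H+O(H^{2/3}\log^{1/3}H)$.*

The claim about the sign of $\lambda$ is proved in Appendix A.3, and the lower bound in part 2 in Appendix A.4. We prove the rest here.

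Fix $x$ and the corresponding $v$, and put

$$\alpha(s,a)=q_v(s,a)-(T_xv)(s),\qquad w(s)=\max_aq_v(s,a)-\min_aq_v(s,a)=O(1).$$

Call $s$ a *control state* if $w(s)>x\epsilon$. The definition of $T_x$ gives

$$\max_a\alpha(s,a)=\min\{x\epsilon,\,w(s)\},\qquad\min_a\alpha(s,a)=\min\{x\epsilon-w(s),\,0\}.\tag{5.2}$$

Over a window of $n$ steps, telescoping gives $\mathbb E\sum\alpha(s_t,a_t)=\mathbb E\sum r_x-n\gamma_\epsilon(x)+O(1)$. Combining this with (2.3), we obtain

$$\mathbb E\sum\big(c_t-(1-x)d_t\big)=-n\varphi_\epsilon(x)+\mathbb E\sum\alpha(s_t,a_t)+O(1).\tag{5.3}$$

This holds for every policy, conditionally on the history at the start of the window, and uniformly in $x$.

### 5.1 Subsidy Scheme

**Proposition 5.2.** *Let $H\ge2$, $0<\delta\le\min\{\chi,1\}$ and $\beta=\max\{0,\lambda(\epsilon)+\delta\}$. Some account scheme loses at most $\beta H+O(\delta^{-2}\ln H)$ against every greedy policy.*

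This gives all the upper bounds in Theorem 5.1. If $\lambda<0$, take $\delta=\min\{\chi,1,-\lambda\}$. Otherwise take $\delta=(\ln H/H)^{1/3}$ for large $H$.

*Proof.* Choose sufficiently large constants $C_1,C_2,C_3$, in that order, and set

$$n=\lceil C_1/\delta\rceil,\qquad M=C_2n^2,\qquad\theta=\frac1{C_3n^2},\qquad\ell(z)=DH\,e^{-\theta(z-M)}.$$

Define the reserve $z_h=B_h-\beta(H-h)$, so that $z_{h+1}=z_h+\beta+c_h-g_h$. Open the account with $z_0=M+\theta^{-1}\ln H$.

Divide time into blocks of length $n$. At the start of a complete block with reserve $z$, let $\kappa=\theta\ell(z)$ and proceed as follows.

- **Case 1: $z<M$.** Impose no fines for the rest of the horizon.
- **Case 2: $z\ge M$ and $\kappa\ge1$.** Use the control game with $x=1-1/\kappa$ throughout the block. In a control state, impose a fine of $n$ on every action except one maximizer of $\alpha(s,\cdot)$. Elsewhere impose no fines.
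- **Case 3: $z\ge M$ and $\kappa<1$.** Set $g_t=nd_t$ throughout the block.

Impose no fines in a final incomplete block.

Each fine is $O(n)$, so for large $C_2$ the reserve changes by at most $M$ within a block. Without fines it does not decrease. Thus $B_H=z_H\ge0$ on every trajectory, and Lemma 2.1(b) applies.

Fix a greedy policy, and condition on the history at the start of a block in Case 2 or 3. Summing over the block, put

$$Z=\sum(\beta+c_t-g_t),\qquad Y=\sum(g_t-d_t).$$

We claim that

$$\mathbb E[Z+Y/\kappa]\ge n\delta-O(1)\ge1.\tag{5.4}$$

The second inequality holds for large $C_1$. We check the first in each case.

In Case 2, $Z+Y/\kappa=\sum(\beta+c_t-(1-x)d_t-xg_t)$. In a control state the agent takes a fined action with probability at most $\epsilon/n$. By (5.2),

$$\mathbb E[\alpha(s_t,a_t)-xg_t\mid\tau_t]\ge-\epsilon w(s_t)/n.$$

In other states the left side is non-negative. So (5.3) gives $\mathbb E[Z+Y/\kappa]\ge n(\beta-\varphi_\epsilon(x))-O(1)\ge n\delta-O(1)$.

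In Case 3, $Y\ge0$ and $1/\kappa>1$, so $Z+Y/\kappa\ge Z+Y\ge\sum(c_t-d_t)$. Greediness gives $\mathbb E\sum d_t\le\epsilon$. Then (2.4) gives $\mathbb E\sum(c_t-d_t)\ge\chi n-O(1)$. This proves (5.4).

Next, since $g_t=O(n)$ and $\mathbb E[g_t\mid\tau_t]\le\epsilon$,

$$\mathbb E\Big(\sum g_t\Big)^2=\sum_t\mathbb Eg_t^2+2\sum_{t<t'}\mathbb E[g_tg_{t'}]\le n\cdot O(n)\cdot\epsilon+n^2\epsilon^2.$$

Hence $\mathbb EZ^2=O(n^2)$. For large $C_3$ we have $\theta|Z|\le1$ and $\theta\,\mathbb EZ^2\le1$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$,

$$\mathbb E[\ell(z+Z)-Y]\le\ell(z)-\kappa\big(\mathbb E[Z+Y/\kappa]-\theta\,\mathbb EZ^2\big)\le\ell(z).$$

Therefore $\ell(z_h)+\sum_{t<h}(d_t-g_t)$ is a supermartingale along block boundaries, until Case 1 occurs or no complete block remains. In the first event the remaining damage is at most $DH\le\ell(z_h)$. In the second it is at most $Dn$. By (2.2),

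$$\mathrm{loss}\le\beta H+z_0+\ell(z_0)+Dn=\beta H+O(n^2\ln H).\qquad\square$$

### 5.2 Action Policy

Every value-consistent policy is greedy, so the lower bound in part 1 of Theorem 5.1 follows from Theorem 4.1.

For part 3, fix $x\in[0,1]$ and any scheme, and let $\Lambda$ be the scheme's worst-case loss. At history $\tau_t$, let $a^-$ minimize $\alpha(s_t,\cdot)$, and let $g_t^-$ be its fine. Define a greedy policy $\pi_x$ as follows.

- If $g^-_t\le\epsilon$, play $a^-$.
- Otherwise call the step *enforced*. Play $a^-$ with probability $\epsilon/g_t^-$, and comply with the remaining probability.

Let $\omega_t=\mathbb E[xg_t-\alpha(s_t,a_t)\mid\tau_t]$. Then

$$\omega_t\ge\begin{cases}-\min_a\alpha(s_t,a)&\text{at an unenforced step},\\ x\epsilon-\max_a\alpha(s_t,a)+\epsilon w(s_t)/g_t^-&\text{at an enforced step}.\end{cases}\tag{5.5}$$

Both expressions are non-negative by (5.2).

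The agent may follow $\pi_x$ for $n$ steps and then comply. Hence $\Lambda\ge b_0+\mathbb E\sum_{t<n}(d_t-g_t)$. Also $\Lambda\ge b_0$. Average these bounds with weights $1-x$ and $x$, and then apply (2.1) and (5.3):

$$
\begin{aligned}
\Lambda&\ge b_0+(1-x)\,\mathbb E\sum_{t<n}(d_t-g_t)\\
&\ge\mathbb Eb_n+\mathbb E\sum_{t<n}\big(xg_t-c_t+(1-x)d_t\big)\\
&\ge\mathbb Eb_n+n\varphi_\epsilon(x)+\mathbb E\sum_{t<n}\omega_t-O(1).
\end{aligned}\tag{5.6}
$$

Taking $n=H$ and maximizing over $x$ gives $\Lambda\ge\lambda(\epsilon)H-O(1)$. □

**Remark** The function $\varphi_\epsilon$ is Lipschitz, and $n$ rounds of value iteration determine $\gamma_\epsilon(x)$ to within $O(1/n)$ (Appendix A.1). A grid search therefore finds the optimal long-run payoff $\rho_{sw}-\rho_A-\max\{0,\lambda(\epsilon)\}$ to accuracy $\delta$. The number of operations is polynomial in $|\mathcal S|$, $|\mathcal A|$, $k/\eta$, the largest absolute reward, and $1/\delta$.

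### 5.3 The Threshold

**Example** In the work–shirk instance, $\rho_{sw}=1$, $\rho_A=0$ and $\gamma_\epsilon(x)=\max\{2-x-x\epsilon,0\}$. Thus $\varphi_\epsilon(x)=\min\{x\epsilon-1,\,1-x\}$. It follows that $\epsilon^*=1$, and that $\lambda(\epsilon)=\frac{\epsilon-1}{\epsilon+1}$ for $\epsilon\ge1$.

Under a Markovian scheme the problem splits into $H$ one-shot problems, each solved by (A.2) below. The principal's long-run payoff per step is therefore

$$\big(\max\{0,1-\sqrt\epsilon\}\big)^2\quad\text{without memory},\qquad\min\Big\{1,\frac2{1+\epsilon}\Big\}\quad\text{with memory}.$$

The same instance shows that the exponent $2/3$ in part 2 of Theorem 5.1 cannot be lowered. The proof is in Appendix A.5.

**Proposition 5.3.** *In the work–shirk instance with $\epsilon=1$, $L^{\mathrm{gr}}(H)=\Omega(H^{2/3})$.*

## 6 Conclusion

Memory has no value against a globally $\epsilon$-IC agent, but it changes the order of the loss against state-wise agents. The value-consistent agent costs $\epsilon\ln H+O(1)$. The greedy agent costs $\Theta(\log H)$ exactly when its tolerance is below a threshold determined by the control game. We have not determined the constant in the latter logarithm, or the exact order at the threshold for every instance. Our schemes defer all payment to the last step, so discounting and caps on the balance are natural next questions.

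## A Appendix

### A.1 Consequences of Mixing

We use the standard span-contraction argument (see Puterman, 1994). Write $\mathrm{sp}(v)=\max v-\min v$ and $(Pf)(s,a)=\sum_{s'}P(s'|s,a)f(s')$. Call an operator $T$ on $\mathbb R^{\mathcal S}$ *$K$-regular* if $\|T0\|_\infty\le K$ and, for all $v,v',s$,

$$\min_aP(v-v')(s,a)\le(Tv-Tv')(s)\le\max_aP(v-v')(s,a).$$

Such operators are monotone and nonexpansive, and they commute with adding constants. Bellman optimality and evaluation operators with rewards bounded by $K$ are $K$-regular. So is $T_x$, for every $x$ and $\epsilon$, with $K=\max\{\|r_P\|_\infty,\|r_A\|_\infty\}$.

**Lemma A.1.** *Any composition of $K$-regular operators maps $0$ to a vector of span at most $2kK/\eta$. For a single $K$-regular operator $T$, there are $v$ and $\gamma$ such that $Tv=v+\gamma$ and, for all $n$,*

$$\|T^n0-n\gamma\|_\infty\le\mathrm{sp}(v)\le2kK/\eta.$$

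*Proof.* Let $U$ be a composition of $k$ such operators. Then $(Uv-Uv')(s)$ lies between the minimum and the maximum, over policies, of $\mathbb E[(v-v')(s_k)\mid s_0=s]$. By mixing,

$$v\ge v'\quad\Longrightarrow\quad\eta\max(v-v')\le Uv-Uv'\le\max(v-v').\tag{A.1}$$

Shifting by a constant gives $\mathrm{sp}(Uv-Uv')\le(1-\eta)\,\mathrm{sp}(v-v')$ for all $v,v'$. In particular, $\mathrm{sp}(Uv)\le2kK+(1-\eta)\,\mathrm{sp}(v)$. Fewer than $k$ operators map $0$ to a vector of span at most $2kK$, so the first claim follows by induction.

Modulo constants, $T^k$ is a contraction. Its unique fixed point is also fixed by $T$, so $Tv=v+\gamma$. The preceding inequality gives $\mathrm{sp}(v)\le2kK/\eta$. Finally, apply $T^n$ to $v-\max v\le0\le v-\min v$. □

It follows that if two regular operators differ by at most $\delta$ at every argument, then their values of $\gamma$ differ by at most $\delta$. Hence $\gamma_\epsilon(x)$ is Lipschitz in each variable, and $\lambda$ is continuous.

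**Proof of Lemma 2.2.** Lemma A.1 gives

$$\overline V_A^0(s,h)=(H-h)\rho_A+O(1),\qquad V^*_{sw}(s,h)=(H-h)\rho_{sw}+O(1).$$

Substituting into the definitions of $c_t$ and $d_t$ shows that they are bounded, and telescoping gives (2.3). Over $n$ steps, Lemma A.1 also gives $\mathbb E\sum(r_{sw}+r_A)\le n\rho(r_{sw}+r_A)+O(1)$. This yields (2.4). □

**The variance bound in Section 4.2.** Let $f_h(s)=\mathbb E^{\pi_A}[\sum_{t\ge h}d_t\mid s_h=s]$. Lemma A.1 gives $\mathrm{sp}(f_h)=O(1)$. Under $\pi_A$,

$$X-\mathbb EX=\sum_h\big(f_{h+1}(s_{h+1})-\mathbb E[f_{h+1}(s_{h+1})\mid s_h]\big).$$

This is a sum of $H$ bounded martingale differences, so $\mathrm{Var}\,X=O(H)$.

### A.2 Proof of Proposition 3.1

In our notation, with $y=1-x$, Theorem 4.1 of Hu & Tao and their observations on non-Markovian strategies state that

$$L^{\mathrm{glob}}(H)=L^{\mathrm{glob}}_M(H)=\inf_{y\in(0,1]}\Big\{\max_\pi\mathbb E^\pi\sum_h(yd_h-c_h)+\frac\epsilon y-\epsilon\Big\}.\tag{A.2}$$

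The inner maximum is at most $yDH$. Taking $\pi=\pi_A$ shows that it is at least $y(\chi H-O(1))$. Both losses are therefore $\Theta(\sqrt H)$, which also gives $L_M^{\mathrm{vc}}(H)=O(\sqrt H)$. Paying nothing gives $L_M^{\mathrm{gr}}(H)\le DH$.

For the lower bounds, fix a Markovian scheme and let $H$ be large. Let $g(s,h)$ and $d(s,h)$ be the fine and damage of the action $\pi_A(s,h)$. Under every policy, each pair $(s,h)$ with $h\ge k$ is visited with probability at least $\eta$. Applying (2.1) and (2.4) to $\pi_A$ gives

$$G\triangleq\sum_{s,\,h\ge k}g(s,h)\le b_0/\eta,\qquad\sum_{s,\,h\ge k}d(s,h)\ge\chi H/2.$$

**Value-consistent agent.** Let $p=\min\{1,\epsilon\eta/b_0\}$, with $p=1$ if $b_0=0$. The agent complies before step $k$. From then on it follows $\pi_A$ with probability $p$ at each step, and complies otherwise. From any history its expected fines are at most $pG\le\epsilon$. By (2.2),

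$$\mathrm{loss}\ge b_0+p\eta\chi H/2-\epsilon\ge\min\{\eta\chi H/2,\ \eta\sqrt{2\chi\epsilon H}\}-\epsilon.$$

**Greedy agent.** The agent follows $\pi_A$ when $h\ge k$ and $g(s,h)\le\epsilon$, and complies otherwise. At most $G/\epsilon$ pairs with $h\ge k$ have $g(s,h)>\epsilon$. Hence

$$\mathrm{loss}\ge\eta(\chi H/2-DG/\epsilon)-G\ge\eta\chi H/2-O(b_0).$$

The worst-case loss is also at least $b_0$, so it is $\Omega(H)$. □

### A.3 Existence and Sharpness of the Threshold

Apply (5.3) over the whole horizon to a policy with $d_t\equiv0$. The left side is at least $\chi H-O(1)$ by (2.4), and $\alpha\le x\epsilon$ by (5.2). Letting $H\to\infty$ gives

$$\varphi_\epsilon(x)\le x\epsilon-\chi.\tag{A.3}$$

If there is no control state, then $\alpha\ge0$. Applying (5.3) to $\pi_A$ then shows that

$$\text{no control state at }(\epsilon,x)\quad\Longrightarrow\quad\varphi_\epsilon(x)\ge(1-x)\chi.\tag{A.4}$$

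By (A.3), $\lambda(\epsilon)\le0$ for $\epsilon\le\chi$. The widths $w(s)$ are bounded uniformly in $\epsilon$. So for large $\epsilon$ there is no control state at $x=1/2$, and $\lambda(\epsilon)\ge\chi/2$.

By continuity, $\epsilon^*=\max\{\epsilon:\lambda(\epsilon)\le0\}$ exists and is at least $\chi$. It satisfies $\lambda(\epsilon^*)=0$, and $\lambda>0$ to its right.

It remains to show that $\lambda(\epsilon)<0$ for $\epsilon<\epsilon^*$. Fix $x<1$, and let $(v,\gamma)$ solve the control game at $(\epsilon^*,x)$. By (A.4), that game has a control state $s^\circ$. Let $T$ be the operator at $(\epsilon,x)$, and put $\nu=x(\epsilon^*-\epsilon)$. Then $Tv\ge v+\gamma+\nu\mathbf 1_{s^\circ}$. By monotonicity and (A.1),

$$T^{k+1}v\ge T^k(v+\nu\mathbf 1_{s^\circ})+\gamma\ge T^kv+\eta\nu+\gamma\ge v+(k+1)\gamma+\eta\nu.$$

Iterating gives $\gamma_\epsilon(x)\ge\gamma+\eta\nu/(k+1)$. Since $\varphi_{\epsilon^*}(x)\le0$,

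$$\varphi_\epsilon(x)\le-\frac{\eta\,x(\epsilon^*-\epsilon)}{k+1}.$$

This extends to $x=1$ by continuity. At $x=0$, (A.3) gives $\varphi_\epsilon(0)\le-\chi$. Thus $\varphi_\epsilon$ is negative on all of $[0,1]$, and $\lambda(\epsilon)<0$. □

### A.4 The Lower Bound at the Threshold

Let $\epsilon=\epsilon^*$, and fix $x$ with $\varphi_\epsilon(x)=0$. By (A.3), $x>0$. Take any scheme, let $\Lambda$ be its worst-case loss, and consider the policy $\pi_x$ of Section 5.2. By (5.6),

$$\mathbb Eb_t=O(\Lambda+1)\ \text{ for every }t,\qquad\mathbb E\sum_t\omega_t=O(\Lambda+1).$$

At an enforced step, (5.2) and (5.5) give

$$\omega_t\ge\max\Big\{\frac{\epsilon w(s_t)}{g_t^-},\ x\epsilon-w(s_t)\Big\}\ge\frac{x\epsilon^2}{2g_t^-}.$$

For the last inequality, use the first term if $w(s_t)\ge x\epsilon/2$. Otherwise use the second term together with $g_t^->\epsilon$.

By (2.1), $g_t^-\le b_t+O(1)$. Let $N$ count the enforced steps. The Cauchy–Schwarz inequality gives

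$$(\mathbb EN)^2\le\mathbb E\Big[\sum_{t\text{ enforced}}\frac1{g_t^-}\Big]\cdot\mathbb E\Big[\sum_tg_t^-\Big]=O\big(H(\Lambda+1)^2\big).\tag{A.5}$$

There are two cases.

- **Case 1: there is a control state $s^\circ$.** It is visited at least $\eta(H-k)$ times in expectation. Each unenforced visit has $\omega_t\ge w(s^\circ)-x\epsilon>0$. Hence $\eta(H-k)\le\mathbb EN+O(\Lambda+1)$.

- **Case 2: there is no control state.** Then (A.4) forces $x=1$. At unenforced steps $\alpha(s_t,a_t)=0$, so (5.3) gives $\mathbb E\sum c_t=O(\mathbb EN+1)$. By (2.2), (2.1) and (2.4),
$$\Lambda\ge\mathbb E\sum(d_t-c_t)\ge\chi H-O(\mathbb EN+1).$$

In both cases $H=O(\mathbb EN+\Lambda+1)$. Together with (A.5), this gives $\Lambda=\Omega(\sqrt H)$. □

### A.5 Proof of Proposition 5.3

Working has $(c,d)=(1,0)$ and shirking has $(c,d)=(0,1)$. There is only one state, so (2.1) holds pathwise. Fix a scheme and let $H\ge16$. Put $n=\lfloor H/4\rfloor$ and $\theta=(2/n)^{2/3}$.

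Consider the following greedy policy. If the fine $g$ for shirking is at most $1$, the agent shirks. Otherwise the step is enforced, and the agent shirks with probability $1/g$. After $n$ enforced steps, it always complies. Let $N_h$ count the enforced steps before step $h$, and let $\sigma$ be the first $h$ with $N_h=n$ or $h=H$.

Before $\sigma$, the bond does not increase at an unenforced step. At an enforced step,

$$\mathbb E\big[e^{-\theta(b_{h+1}-b_h)}\mid\tau_h\big]\ge\Big(1-\frac1g\Big)(1-\theta)+\frac1g\Big(1+\theta g+\frac{\theta^2g^2}2\Big)=1+\frac\theta g+\frac{\theta^2g}2.$$

The right side is at least $1+\sqrt2\,\theta^{3/2}$, which is at least $e^{2/n}$ because $n\ge4$. So $\exp(-\theta b_h-2N_h/n)$ is a submartingale up to time $\sigma$. Since $b_\sigma\ge0$,

$$e^{-\theta b_0}\le\Pr[N_\sigma<n]+e^{-2}.$$

If $b_0>1/(4\theta)$, the worst-case loss is at least $b_0=\Omega(H^{2/3})$.

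Otherwise $\Pr[N_\sigma<n]\ge e^{-1/4}-e^{-2}>1/2$. On that event the agent shirks at least $3H/4$ times. On every trajectory, (2.1) bounds its total fines by $b_0+n$. By (2.2), the loss is at least $3H/8-n\ge H/8$. □
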